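\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Lower Bounds for Matrix-Free Subsampled SQP Methods in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampled Newton and sequential quadratic programming (SQP) methods converge superlinearly if the Hessian batch grows or if past Hessians are accumulated in a dense matrix. We ask whether a compressed record of past Hessians can do the same. Consider strongly convex quadratic programs with linear equality constraints and $p$ degrees of freedom. In each iteration, a randomized method receives one exact gradient, performs up to $p^{1-\gamma}$ exact products or solves with the current batch, and extracts up to $p^{2-\gamma}$ arbitrary bits from individual Hessians in that batch. We show that for $K\le cp^{\gamma/7}$ iterations, no such method is essentially faster in the worst case than plain subsampled SQP. For batches fixed in advance, this holds up to an absolute constant per iteration. For independent samples of bounded variance and nondecreasing batch sizes, it holds up to the square root of a logarithm per iteration. In particular, bounded batches admit no dimension-independent superlinear rate. With one sampled Hessian per iteration, the same is true of every method that keeps $p^{2-\gamma}$ bits between iterations.
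\end{abstract}

\section{Introduction}

This paper proves lower bounds for methods that use exact gradients and sampled Hessians to solve
\begin{equation}\label{eq.qp}
\min_{x\in\R^n}\ f(x)=\tfrac12x^THx-a^Tx\quad\text{s.t.}\quad Jx=0,
\end{equation}
where $H\succeq I$ and $J\in\R^{m\times n}$ has full row rank. The problem has $p=n-m$ degrees of freedom. We treat the stochastic case
\begin{equation}\label{eq.sto}
H=\E[H_\omega],
\end{equation}
in which iteration $k$ draws a batch $S_k$ of $b_k$ fresh independent samples, and the finite-sum case
\begin{equation}\label{eq.sum}
H=\frac1N\sum_{i=1}^NH_i,
\end{equation}
in which iteration $k$ uses a subset $S_k\subseteq\{1,\dots,N\}$. Problem \eqref{eq.qp} is the most favorable case for local convergence theory. Every point is in the local regime, and there is no Maratos effect. A lower bound for \eqref{eq.qp} therefore limits what can be proved for nonlinear problems.

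Our question comes from Berahas, Bollapragada and Shi \cite{BBS}. Their superlinear results for subsampled SQP require $b_k\to\infty$ \cite[Theorem 5.6]{BBS} or $|S_k|\to N$ \cite[Theorems 5.9 and 6.5]{BBS}. Their matrix-free variant halves the error in each iteration if the omitted fraction of the Hessians is at most of the order of an inverse condition number \cite[Theorem 7.3]{BBS}. These methods discard each batch after use. It is natural to hope that a cheap record of old batches, such as a diagonal, a sketch or a few quasi-Newton pairs, would weaken the sampling requirements. We show that in the worst case, over horizons polynomial in $p$, it essentially does not.

\subsection{Background and Related Work}

Superlinear convergence of subsampled Newton methods with growing batches is established in \cite{BBN,RM}; see \cite{BCS} for a recent survey. Dense storage removes the need for growth. The incremental Newton method of \cite{RK} is superlinear with one component per iteration. Hessian averaging \cite{NDM,JDM} attains a contraction factor of order $\sqrt{\log k/k}$ with fixed batches. In \cite{OB}, averaging is analyzed under cyclic sampling, and a diagonal variant is proposed for large problems.

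The closest lower bound is due to Arjevani and Shamir \cite{AS17}. They prove a linear lower bound for second-order methods on finite sums. They assume that indices are chosen obliviously and that updates are linear-algebraic operations respecting the block structure of the sampled Hessians. We make no assumption on how iterates are formed, allow arbitrary encodings of each sample, and obtain the dependence on the batch size. Lower bounds under memory restrictions are known for streaming regression \cite{SSV} and for nonsmooth convex optimization \cite{MSSV,MNS}. Those results do not concern a combination of exact gradients and sampled Hessians.

We borrow several ideas. The tridiagonal quadratic is classical \cite{Nes}. Its terms are divided among components in \cite{AS15,WS,AS17}, and rarely revealed links are used in \cite{ACD}. The outline of our induction follows the pointer chasing bound of Nisan and Wigderson \cite{NW}. The main new ingredient is Lemma~\ref{lem.game}, a pointer chasing bound for random rotations. It allows exact real-valued products together with a nearly quadratic number of bits.

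\subsection{Summary of Contributions}

The methods covered are defined in Assumption~\ref{ass.method}. All the bounds require the dimension condition \eqref{eq.dim}, and the hard problem may depend on the method and on the horizon $K$. A loss of a factor $C$ per iteration means a loss of $C^K$ overall.

\begin{itemize}
\item For \eqref{eq.sum} with $I\preceq H_i\preceq\kappa I$, $\kappa\ge2$, and any batches fixed in advance, the best worst-case factor for iteration $k$ is $\min\{1,(\kappa-1)(1-|S_k|/N)\}$, up to the constant $96$ (Theorem~\ref{thm.fixed}). This matches the dependence on $|S_k|$ in \cite[Lemma 5.8]{BBS}.
\item If the method chooses its own batches but always omits a component, its worst-case rate is still at best linear (Theorem~\ref{thm.adaptive}).
\item For \eqref{eq.sto} with variance at most $\sigma^2\le1$ and nondecreasing $b_k$, the factor $\sigma/\sqrt{b_k}$ of plain subsampled SQP is optimal up to $O(\sqrt{\log(eb_K/\sigma^2)})$ (Theorem~\ref{thm.iid}). A weaker bound, still linear for bounded batches, holds when every sample is well conditioned.
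\item With one sampled Hessian per iteration, a dimension-independent superlinear rate is impossible with $p^{2-\gamma}$ bits of memory, whatever is computed within an iteration (Corollary~\ref{cor.memory}).
\end{itemize}

\subsection{Paper Organization}

Section~\ref{sec.upper} records the rates attained with and without stored Hessians. Section~\ref{sec.model} defines the class of methods. Section~\ref{sec.chain} constructs the hard problems and proves the key lemma. The lower bounds are in Section~\ref{sec.lower}, their consequence for memory is in Section~\ref{sec.memory}, and Section~\ref{sec.final} lists what remains open.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The columns of $Z\in\R^{n\times p}$ are an orthonormal basis of $\mathrm{Null}(J)$. The solution of \eqref{eq.qp} is $x^*$, and the starting point is $x_0=0$. The mean of the Hessians in $S_k$ is $\bar H_k$. For \eqref{eq.sum}, the omitted fraction is $\epsilon_k=1-|S_k|/N$. Projectors are orthogonal, ``uniform'' refers to Haar measure, and all decision rules are Borel.

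\section{Analysis of Subsampled SQP with and without Stored Hessians}\label{sec.upper}

On \eqref{eq.qp}, the SQP iteration with unit steps and Hessian approximation $W_k$ is
\begin{equation}\label{eq.sqp}
x_k=x_{k-1}-Z(Z^TW_kZ)^{-1}Z^T\nabla f(x_{k-1}).
\end{equation}
The following estimates are the quadratic cases of the analyses in \cite{BBS,BBN,NDM}. We include them for comparison with the lower bounds.

\begin{lemma}\label{lem.upper}
Suppose that every sampled Hessian is $\succeq I$, and consider \eqref{eq.sqp}.
\begin{itemize}
\item[(i)] For \eqref{eq.sum} with $H_i\preceq\kappa I$, the choice $W_k=\bar H_k$ gives $\|x_k-x^*\|\le(\kappa-1)\epsilon_k\|x_{k-1}-x^*\|$.
\item[(ii)] For \eqref{eq.sto} with $\|\E[(H_\omega-H)^2]\|\le\sigma^2$, the choice $W_k=\bar H_k$ gives $\E\|x_K-x^*\|^2\le\|x^*\|^2\prod_{k=1}^K(\sigma^2/b_k)$.
\item[(iii)] Let $W_k$ be the mean of all Hessians sampled so far. For \eqref{eq.sum}, if $S_1,\dots,S_K$ partition the index set, then $x_K=x^*$. For \eqref{eq.sto} with $H_\omega\preceq(1+\sigma)I$, with probability at least $0.9$,
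\[
\|x_k-x^*\|\le\sigma\sqrt{\frac{8\log(40pk^2)}{b_1+\dots+b_k}}\,\|x_{k-1}-x^*\|\quad\text{for all }k\ge1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The iterates are feasible, $Z^T\nabla f(x)=Z^TH(x-x^*)$ and $Z^TW_kZ\succeq I$. Hence
\[
\|x_k-x^*\|\le\|Z^T(W_k-H)(x_{k-1}-x^*)\|.
\]
For (i), $\bar H_k-H$ is $\epsilon_k$ times the difference between the means of the sampled and the omitted Hessians. For (ii), $\E\|(\bar H_k-H)v\|^2\le\sigma^2\|v\|^2/b_k$ for each fixed $v$, and $\bar H_k$ is independent of $x_{k-1}$. In the first part of (iii), $W_K=H$. For the second part, the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} states that the mean of $B$ independent, centered, symmetric $p\times p$ matrices of norm at most $\sigma$ has norm exceeding $s$ with probability at most $2p\exp(-Bs^2/(8\sigma^2))$. Apply it to $Z^T(W_k-H)Z$ and sum the failure probabilities $1/(20k^2)$.
\end{proof}

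For batches of fixed size, (i) and (ii) give linear rates, whereas (iii) gives a superlinear rate. The method in (iii) needs $p$ Hessian-vector products per iteration and a stored $p\times p$ matrix. The rest of the paper concerns the methods between these two extremes.

\section{General Assumptions and Preliminaries}\label{sec.model}

We limit only the information that a method takes from its batches.

\begin{assumption}\label{ass.method}
The method knows $J$ and $a$. Iteration $k=1,\dots,K$ has three steps.
\begin{enumerate}
\item The batch $S_k$ is drawn or selected.
\item The method adaptively asks queries of two kinds.
\begin{itemize}
\item A \emph{vector query} specifies a linear combination $G$ of the Hessians in $S_k$, a function $\varphi:\R\to\R$ and a vector $v$. It returns $\varphi(G)v$ or $\varphi(Z^TGZ)v$ exactly, as requested.
\item A \emph{bit query} specifies one sample in $S_k$ and any $\{0,1\}$-valued function of its Hessian. It returns the value of that function.
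\end{itemize}
\item The method chooses any $x_k\in\R^n$ and then receives $\nabla f(x_k)$ exactly.
\end{enumerate}
In total it asks at most $Q$ vector queries and $M$ bit queries. It may use randomization and unlimited computation, and it remembers every answer.
\end{assumption}

We bound the relative error
\[
\mathcal E_K=\frac{\operatorname{dist}\big(x^*,\operatorname{span}\{x_1,\dots,x_K\}\big)}{\|x^*\|}\le\frac{\|x_K-x^*\|}{\|x_0-x^*\|}.
\]

\begin{remark}
We comment on the scope of Assumption~\ref{ass.method}.
\begin{itemize}
\item \textbf{Linear algebra.} A MINRES iteration on the SQP system costs one vector query, and an exact solve costs a constant number. Quasi-Newton updates built from earlier answers are free.
\item \textbf{Compression.} Bit queries cover any finite-precision encoding of individual samples, including diagonal, sparse, low-rank and sketched approximations. The encoding may depend on the entire history.
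\item \textbf{Line searches.} Take $x_k$ to be the first trial point. Since $f$ is quadratic, the gradients received determine $f$ and $\nabla f$ on the span of $x_1,\dots,x_k$, and the accepted iterate lies in this span. Thus both the exact and the MINRES versions of the method in \cite{BBS} are covered when they use exact function values and gradients.
\end{itemize}
\end{remark}

The hard problems are chains with $L\ge K$ links, and they need enough degrees of freedom.

\begin{assumption}\label{ass.dim}
For the stated value of $L$,
\begin{equation}\label{eq.dim}
p\ge10^5L^3\big(L(Q+1)+\sqrt M\big).
\end{equation}
\end{assumption}

Suppose that $0<\gamma\le1$ and each iteration uses at most $p^{1-\gamma}$ vector queries and $p^{2-\gamma}$ bits. Then \eqref{eq.dim} holds with $L=2K$ for all $K\le cp^{\gamma/7}$, where $c>0$ is an absolute constant. Some restriction on $K$ is unavoidable, because $p$ gradients determine $Z^THZ$. The constraints enter only through $p$, so the results hold for every $J$, and also for $m=0$.

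We use two standard facts about rotations.

\begin{lemma}\label{lem.haar}
Let $U$ be uniform on $SO(d)$.
\begin{itemize}
\item[(i)] If $F$ is $\ell$-Lipschitz with respect to $\|\cdot\|_F$, then for all $s>0$,
\[
\P[F(U)\ge\E F(U)+s]\le\exp\big(-(d-2)s^2/(24\ell^2)\big).
\]
\item[(ii)] Suppose that at most $d-2$ products $Uv$ or $U^Tv$ are observed, each chosen on the basis of the earlier answers. Let $V$ be spanned by the arguments of the products with $U$ and the results of the products with $U^T$. Given the observations, $U$ is uniform on the set of rotations that agree with it on $V$. This set is an isometric copy of $SO(d-\dim V)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is \cite[Theorem 5.17]{Meckes}. Part (ii) follows by induction. By invariance of Haar measure, conditioning a uniform element of such a set on the image or preimage of one fixed vector leaves it uniform on the resulting smaller set.
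\end{proof}

\section{A Chain of Hidden Rotations}\label{sec.chain}

In our problems, each block of $x^*$ is a rotated and shrunken copy of the previous block. A method may encounter a rotation in many early batches. At that time, however, it does not know which vector the rotation must be applied to, and it cannot record the whole matrix. When it finally learns the vector, the rotation is usually missing from the batch.

\subsection{The Hard Problems}

Suppose that $(L+1)d\le p$. Choose orthonormal coordinates in which $x$ has blocks $x^{[0]},\dots,x^{[L]}\in\R^d$ lying in $\mathrm{Null}(J)$, together with some remaining coordinates. Fix a unit vector $u_0\in\R^d$. For rotations $U_1,\dots,U_L\in SO(d)$, which we call \emph{links}, put $u_j=U_ju_{j-1}$. Let $a$ equal $u_0$ in block $0$ and vanish elsewhere. Define symmetric matrices $\Lambda_j$ and $H_\omega$ by
\begin{equation}\label{eq.instance}
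x^T\Lambda_jx=\|x^{[j]}-U_jx^{[j-1]}\|^2,\qquad H_\omega=I+\sum_{j=1}^Lw_j(\omega)\Lambda_j.
\end{equation}
The weights $w_j(\omega)\ge0$ do not depend on the links. Their means are denoted by $\delta_j=\E[w_j(\omega)]$. For finite sums, $\omega$ is a uniform index. We always choose weights with the following property.

\begin{assumption}\label{ass.groups}
The links are partitioned into groups, with consecutive links in different groups. For each $\omega$, all links with $w_j(\omega)>0$ belong to one group.
\end{assumption}

Each $\Lambda_j/2$ is a projector, and $\Lambda_i\Lambda_j=0$ if $|i-j|\ge2$. Under Assumption~\ref{ass.groups} it follows that
\begin{equation}\label{eq.spectrum}
I\preceq H_\omega\preceq\big(1+2\max_jw_j(\omega)\big)I,\qquad(H_\omega-I)^2=2\sum_jw_j(\omega)^2\Lambda_j,\qquad\sum_j\Lambda_j\preceq4I.
\end{equation}

\begin{lemma}\label{lem.solution}
Suppose that $0<\delta_j\le D$ for all $j$. Then $\|x^*\|\le1$, and block $L$ of $x^*$ equals $\xi_Lu_L$, where
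\[
\xi_L\ge\frac1{1+\sqrt D}\prod_{j=1}^L\frac{\delta_j}{\delta_j+1+\sqrt D}.
\]
In particular, $\xi_L\ge\frac12\prod_j(\delta_j/2)$ if $D\le1/4$.
\end{lemma}

\begin{proof}
Define $y_L=1$ and $y_{j-1}=1+\delta_jy_j/(\delta_j+y_j)$. Then set $\xi_0=1/y_0$ and $\xi_j=\delta_j\xi_{j-1}/(\delta_j+y_j)$. With $\delta_{L+1}=0$,
\[
\xi_j+\delta_{j+1}(\xi_j-\xi_{j+1})=y_j\xi_j=
\begin{cases}1,&j=0,\\ \delta_j(\xi_{j-1}-\xi_j),&j\ge1.\end{cases}
\]
These equations say that the vector with blocks $\xi_ju_j$ and all other coordinates zero solves $Hx=a$. It is feasible, so it is $x^*$. Since $H\succeq I$, we have $\|x^*\|\le1$. Finally, $\delta y/(\delta+y)$ is increasing in both variables and $D(1+\sqrt D)/(D+1+\sqrt D)\le\sqrt D$. Backward induction gives $y_j\le1+\sqrt D$, and the bounds follow.
\end{proof}

\subsection{The Chain Game}

Let $U_1,\dots,U_L$ be independent and uniform on $SO(d)$, and let them be grouped so that consecutive links are in different groups. A player passes through stages $1,\dots,L$. In stage $j$, link $j$ is \emph{locked}, and the player may adaptively make the following moves:
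\begin{itemize}
\item ask for a product $U_iv$ or $U_i^Tv$ with $i\ne j$;
\item ask for one bit that is any function of the unlocked links of a single group;
\item end the stage, after which $u_j$ is announced if $j<L$.
\end{itemize}
Whatever the answers, the player asks for at most $r$ products per link and at most $r^2$ bits during the game. After stage $L$ it outputs a projector $\Pi$ of rank at most $2r$, trying to capture $u_L$.

\begin{lemma}\label{lem.game}
If $d\ge4r\ge4$, then every randomized player satisfies
\[
\big(\E\|\Pi u_L\|^2\big)^{1/2}\le15L\sqrt{r/d}.
\]
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the player is deterministic. Let $T_j$ be the transcript at the end of stage $j$, before $u_j$ is announced. Define
\[
\mu_j=\sup_P\big(\E\|P(T_j)u_j\|^2\big)^{1/2},
\]
where $P$ ranges over the maps from transcripts to projectors of rank at most $2r$. The vector $u_1$ is uniform on the sphere and independent of $T_1$, so $\mu_1^2\le2r/d$. It suffices to prove
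\begin{equation}\label{eq.step}
\mu_{j+1}\le\mu_j+15\sqrt{r/d}.
\end{equation}
Write $U=U_{j+1}$. Let $A$ consist of the other links in the group of $U$, and let $B$ consist of all links outside that group. Note that $U_j$ is part of $B$.

\emph{Step 1: conditional independence.} Initially $(U,A)$ and $B$ are independent. Each entry of $T_j$, including each announcement $u_i=U_iu_{i-1}$, is a function of the earlier entries and of just one of $(U,A)$ and $B$. Conditioning on such an entry preserves conditional independence. Thus $(U,A)$ and $B$ are independent given $T_j$.

Let $\nu_t$ be a regular conditional law of $B$ given $T_j=t$. We fix a version that is a probability measure for every $t$.

\emph{Step 2: the predictable part of $u_j$.} A transcript $t$ determines the unit vector $u_{j-1}$, so $u_j=u(t,B)$ is a function of $t$ and $B$. The matrix
\[
\Sigma_t=\int u(t,B)u(t,B)^T\,\nu_t(dB)
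\]
has trace one, so fewer than $r$ of its eigenvalues exceed $1/r$. Let $V_t$ be the subspace in Lemma~\ref{lem.haar}(ii) for the products with $U$ and $U^T$ recorded in $t$. Let $P_t$ project onto the sum of $V_t$ and the eigenspaces of $\Sigma_t$ with eigenvalues above $1/r$. Then $P_t$ has rank at most $2r$. For every $t$, the remainder $z(t,B)=(I-P_t)u(t,B)$ satisfies
\begin{equation}\label{eq.spread}
z(t,B)\perp V_t,\qquad\|z(t,B)\|\le1,\qquad\int z(t,B)z(t,B)^T\,\nu_t(dB)\preceq\tfrac1rI.
\end{equation}

Link $U$ is locked in stage $j+1$, so $T_{j+1}$ is a function of $(T_j,A,B)$. Hence any projector in the definition of $\mu_{j+1}$ can be written as $P'(T_j,A,B)$. Because $U$ is an isometry,
\[
\|P'u_{j+1}\|\le\|P_{T_j}u_j\|+\|P'Uz(T_j,B)\|.
\]
For $X\in\R^{d\times d}$, define
\[
F(t,A,X)=\Big(\int\|P'(t,A,B)\,X\,z(t,B)\|^2\,\nu_t(dB)\Big)^{1/2}.
\]
By Step 1, $\E\|P'Uz(T_j,B)\|^2=\E F(T_j,A,U)^2$. Minkowski's inequality gives
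\begin{equation}\label{eq.mink}
\big(\E\|P'u_{j+1}\|^2\big)^{1/2}\le\mu_j+\big(\E F(T_j,A,U)^2\big)^{1/2}.
\end{equation}
The function $F(t,A,\cdot)$ is a seminorm, and \eqref{eq.spread} implies $F(t,A,X)\le\|X\|_F/\sqrt r$. It is therefore $r^{-1/2}$-Lipschitz.

\emph{Step 3: a fixed string of bits.} For $\beta\in\{0,1\}^{r^2}$, let $T^\beta$ be the transcript at the end of stage $j$ when the successive bit queries are answered from $\beta$. Products and announcements remain truthful. This transcript depends on $U$ only through products. By Lemma~\ref{lem.haar}(ii), given $(T^\beta,A,B)$, the link $U$ is uniform on a copy of $SO(d')$ with $d'\ge d-r$.

Under this conditional law, for any fixed $z\perp V_{T^\beta}$, the vector $Uz$ is uniform on a sphere of radius $\|z\|$ in a fixed subspace of dimension $d'$. So the conditional mean of $F(T^\beta,A,U)^2$ is at most $2r/(d-r)\le4r/d$. Since $d'-2\ge d/4$, Lemma~\ref{lem.haar}(i) yields
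\[
\P\big[F(T^\beta,A,U)\ge2\sqrt{r/d}+s\big]\le\exp(-drs^2/96).
\]

\emph{Step 4: all strings of bits.} Let $Y=\max_\beta\big(F(T^\beta,A,U)-2\sqrt{r/d}\big)_+$. A union bound gives
\[
\E Y^2\le\int_0^\infty\min\big\{1,2^{r^2}e^{-dry/96}\big\}\,dy=\frac{96(r^2\log2+1)}{dr}\le\frac{169r}d.
\]
The true transcript $T_j$ equals $T^\beta$ for some $\beta$, so $F(T_j,A,U)\le2\sqrt{r/d}+Y$. The last term in \eqref{eq.mink} is thus at most $15\sqrt{r/d}$. Taking the supremum over $P'$ proves \eqref{eq.step}.
\end{proof}

The coefficient of $\mu_j$ in \eqref{eq.step} is exactly one. This is why a dimension polynomial in $L$ suffices.

\subsection{From Methods to Players}

Say that link $j$ \emph{occurs} in $S_k$ if $w_j(\omega)>0$ for some $\omega\in S_k$. Indices above $L$ never occur. We track the progress of a method by
\begin{equation}\label{eq.pointer}
j_0=0,\qquad j_k=\min\{j>j_{k-1}:\ \text{link $j$ does not occur in }S_k\}.
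\end{equation}

\begin{lemma}\label{lem.reduction}
Suppose that Assumptions~\ref{ass.method}, \ref{ass.dim} and \ref{ass.groups} hold and $L\ge K$. There is a block size $d$ with $(L+1)d\le p$ such that, for independent uniform links,
\[
\P\big[\,j_K\le L\ \text{ and }\ \mathcal E_K<\xi_L/2\,\big]\le0.03.
\]
\end{lemma}

\begin{proof}
Take $r=\max\{(L+1)Q+2K,\lceil\sqrt M\rceil\}$ and $d=10^4L^2r$. Then $r\le3(L(Q+1)+\sqrt M)$, so \eqref{eq.dim} gives $(L+1)d\le p$.

We describe a player that simulates the method. The player knows the weights. It generates the method's seed and the sample labels itself, independently of the links. In iteration $k$ it advances to stage $j_k$, so that no link occurring in $S_k$ is locked. If the simulation ever needs a stage beyond $L$, then $j_K>L$, and the player outputs $\Pi=0$.

\emph{Bit queries.} A sampled Hessian depends only on unlocked links of one group. Hence a bit query is a legal move.

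\emph{Vector queries.} The matrix in the query is $G=\alpha I+\sum_j\alpha_j\Lambda_j$. The player knows the coefficients, and $\alpha_j=0$ unless link $j$ occurs in $S_k$. Put $O_j=U_j\cdots U_1$ and $O_0=I$. On the chain coordinates, block $(i,l)$ of $G$ is $\hat G_{il}O_iO_l^T$, where $\hat G$ is a known symmetric tridiagonal matrix with off-diagonal entries $-\alpha_j$. Consequently
\[
(\varphi(G)v)^{[i]}=\sum_{l=0}^L\varphi(\hat G)_{il}\,O_iO_l^Tv^{[l]}.
\]
The coefficient $\varphi(\hat G)_{il}$ vanishes unless all links between blocks $i$ and $l$ occur in $S_k$. The matrix $O_iO_l^T$ is a product of exactly those links or their transposes. So the player can transport each $v^{[l]}$ outward through unlocked links, using at most $L+1$ products per link in total. On the remaining coordinates, $G=\alpha I$. The same computation gives $\varphi(Z^TGZ)v$, because $\mathrm{Null}(J)$ is invariant under $G$.

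\emph{Gradients.} For $k<K$, the gradient at $x_k$ is determined by $U_ix_k^{[i-1]}$ and $U_i^Tx_k^{[i]}$ for $i=1,\dots,L$. The player asks for these products for all $i\ne j_k$, ends stage $j_k$, and then asks for the two products with link $j_k$. It is now in stage $j_k+1\le j_{k+1}$.

The simulation uses at most $r$ products per link and $r^2$ bits. On inconsistent answers, we stop it before it exceeds these limits. Once $x_K$ is chosen, the player ends the remaining stages and outputs the projector $\Pi$ onto $\operatorname{span}\{x_1^{[L]},\dots,x_K^{[L]}\}$. Its rank is at most $K\le2r$.

Lemma~\ref{lem.game} gives $\E\|\Pi u_L\|^2\le0.0225$, so $\P[\|\Pi u_L\|^2>3/4]\le0.03$. If $j_K\le L$, then the simulation is complete, and Lemma~\ref{lem.solution} gives $\mathcal E_K\ge\xi_L(1-\|\Pi u_L\|^2)^{1/2}$.
\end{proof}

\section{Lower Bounds}\label{sec.lower}

It remains to choose weights for which $j_K\le L$ and $\xi_L$ is large. Each proof below bounds a probability that includes the random links. By averaging, some fixed choice of links satisfies the same bound, with the probability taken over the samples and the method's seed alone.

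\subsection{Finite-sum Problem \eqref{eq.sum}}

We begin with batches that are fixed in advance, as in cyclic sampling.

\begin{theorem}\label{thm.fixed}
Let $N\ge2$ and $\kappa\ge2$, and fix nonempty proper subsets $S_1,\dots,S_K$ of $\{1,\dots,N\}$. Suppose that Assumptions~\ref{ass.method} and \ref{ass.dim} hold with $L=2K$. For each of the following bounds, there is a problem with $I\preceq H_i\preceq\kappa I$ on which the bound holds with probability at least $0.97$.
\begin{itemize}
\item[(i)] $\displaystyle\mathcal E_K\ge\prod_{k=1}^K\frac{\min\{1,(\kappa-1)\epsilon_k\}}{96}$.
\item[(ii)] $\displaystyle\mathcal E_K\ge\frac1{4\sqrt D}\Big(1-\frac1{\sqrt D}\Big)^{2K}$, provided that $D:=\frac16(\kappa-1)\min_k\epsilon_k\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Color the indices with two colors, using each color at least $N/3$ times. For each $k$, choose a color that accounts for at least half of the indices outside $S_k$. Create a \emph{main link} whose \emph{holders} are the indices of that color outside $S_k$. It has at least $\epsilon_kN/2$ holders.

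Arrange the main links in the order $k=1,\dots,K$. Between any two consecutive main links of the same color, insert a \emph{spacer link} held by all indices of the other color. The chain has between $K$ and $2K-1$ links, so \eqref{eq.dim} holds for its length. Given $\delta_j$, a link with $h_j$ holders gets weight $\delta_jN/h_j$ on each holder and weight zero elsewhere. The two colors define groups that satisfy Assumption~\ref{ass.groups}.

Main link $k$ does not occur in $S_k$. By induction, $j_k$ is at most the position of that link. Lemma~\ref{lem.reduction} therefore gives $\mathcal E_K\ge\xi_L/2$ with probability at least $0.97$, where $L$ now denotes the length of the chain.

For (i), let $\rho_k=\min\{1,(\kappa-1)\epsilon_k\}$. Take $\delta_j=\rho_k/4$ on main link $k$ and $\delta_j=1/6$ on spacers. All weights are at most $(\kappa-1)/2$, so \eqref{eq.spectrum} gives $H_i\preceq\kappa I$. By Lemma~\ref{lem.solution},
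\[
\frac{\xi_L}2\ge\frac14\,12^{-(K-1)}\prod_{k=1}^K\frac{\rho_k}8\ge\prod_{k=1}^K\frac{\rho_k}{96}.
\]

For (ii), take $\delta_j=D$ on every link. Each link has at least $N\min_k\epsilon_k/3$ holders, so the weights are again at most $(\kappa-1)/2$. The bound follows from Lemma~\ref{lem.solution}, since $D/(D+1+\sqrt D)\ge1-1/\sqrt D$ and $1+\sqrt D\le2\sqrt D$.
\end{proof}

\begin{remark}
Part (i) matches Lemma~\ref{lem.upper}(i) up to the constant $96$ per iteration, since a method can stay put when $(\kappa-1)\epsilon_k>1$. Part (ii) shows that halving the error in every iteration is impossible over long horizons once all $\epsilon_k\ge96/(\kappa-1)$, because then $(1-D^{-1/2})^2\ge9/16$. So the sample size in \cite[Theorem 7.3]{BBS} has the right order of omitted fraction for a guarantee that holds for arbitrary subsets. In contrast, by Lemma~\ref{lem.upper}(iii), dense storage solves the same problems exactly in one pass through disjoint batches.
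\end{remark}

The problems in Theorem~\ref{thm.fixed} depend on the batches. A method that selects its batches randomly or adaptively may have a better linear rate, but it cannot avoid a linear rate.

\begin{theorem}\label{thm.adaptive}
Let $1\le b<N$. Suppose that the method selects $S_k$ at the start of iteration $k$ by any rule with $|S_k|\le b$. If Assumptions~\ref{ass.method} and \ref{ass.dim} hold with $L=(b+1)K$, then there is a problem with $I\preceq H_i\preceq2I$ on which, with probability at least $0.97$,
\[
\mathcal E_K\ge\tfrac14(4N)^{-(b+1)K}.
\]
\end{theorem}

\begin{proof}
Let $w_j(i)=1/2$ if $j\equiv i\pmod N$, and $w_j(i)=0$ otherwise. The residue classes are the groups, and $\delta_j=1/(2N)$. Any $b+1$ consecutive links belong to distinct components, so one of them does not occur in $S_k$. Thus $j_K\le(b+1)K$. Apply Lemmas~\ref{lem.solution} and \ref{lem.reduction}.
\end{proof}

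\subsection{Stochastic Problem \eqref{eq.sto}}

The variance condition in the next theorem is the one in \cite[Assumption 3.3]{BBS}.

\begin{theorem}\label{thm.iid}
Let $0<\sigma\le1$, fix batch sizes $1\le b_1\le\dots\le b_K$, and put $\lambda=\log(eb_K/\sigma^2)$. Suppose that Assumptions~\ref{ass.method} and \ref{ass.dim} hold with $L=2K$.
\begin{itemize}
\item[(i)] There is a problem with $H_\omega\succeq I$, $H\preceq2I$ and $\|\E[(H_\omega-H)^2]\|\le\sigma^2$ on which, with probability at least $0.8$,
\[
\mathcal E_K\ge\prod_{k=1}^K\frac{\sigma}{2^{11}\sqrt{\lambda b_k}}.
\]
\item[(ii)] There is a problem with $I\preceq H_\omega\preceq(1+\sigma)I$ for every $\omega$ on which, with probability at least $0.8$,
\[
\mathcal E_K\ge\prod_{k=1}^K\frac{\sigma}{2^{14}\lambda b_k}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Note that $\lambda\ge1$. We use a chain of length $L=K+\lfloor K/\lambda\rfloor\le2K$, whose groups are the odd links and the even links. Let
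\[
\theta_j=\frac1{16\lambda\,b_{\min\{j,K\}}}.
\]
A sample $\omega$ marks each link $j$ independently with probability $2\theta_j$, and independently picks a parity uniformly at random. Set $w_j(\omega)=\delta_j/\theta_j$ if link $j$ is marked and has the chosen parity, and $w_j(\omega)=0$ otherwise. Then $\E[w_j(\omega)]=\delta_j$ and Assumption~\ref{ass.groups} holds.

We first bound $j_K$. A link $j\ge k$ is marked by some sample in $S_k$ with probability at most $2\theta_jb_k\le1/(8\lambda)$. These events are independent over links and batches, and $j_{k-1}+1\ge k$. Therefore
\[
\E[j_k-j_{k-1}-1]\le\sum_{s\ge1}(8\lambda)^{-s}\le\frac1{7\lambda}.
\]
Since $j_K>L$ implies $j_K-K>K/\lambda$, Markov's inequality gives $\P[j_K>L]\le1/7$. Both choices below have $\delta_j\le1/4$ for all $j$ and $\delta_j=\delta_K$ for $j\ge K$. By Lemmas~\ref{lem.solution} and \ref{lem.reduction}, with probability at least $1-1/7-0.03>0.8$,
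\begin{equation}\label{eq.iid}
\mathcal E_K\ge\frac14\Big(\frac{\delta_K}2\Big)^{K/\lambda}\prod_{k=1}^K\frac{\delta_k}2.
\end{equation}

For (i), take $\delta_j=\sigma\sqrt{\theta_j/8}$. By \eqref{eq.spectrum}, $H\preceq2I$ and
\[
\E[(H_\omega-H)^2]\preceq\E[(H_\omega-I)^2]=2\sum_j\frac{\delta_j^2}{\theta_j}\Lambda_j\preceq\sigma^2I.
\]
Here $\delta_k/2=\sigma/\sqrt{512\lambda b_k}$. Using $\log\lambda\le\lambda-1=\log(b_K/\sigma^2)$, we get
\[
\log(2/\delta_K)\le\tfrac12\log512+(\lambda-1)\le\tfrac\lambda2\log512.
\]
So $(\delta_K/2)^{1/\lambda}\ge512^{-1/2}$, and \eqref{eq.iid} gives (i).

For (ii), take $\delta_j=\sigma\theta_j/2$. Every positive weight equals $\sigma/2$, so $H_\omega\preceq(1+\sigma)I$. Now $\delta_k/2=\sigma/(64\lambda b_k)$, and
\[
\log(2/\delta_K)\le\log64+2(\lambda-1)\le\lambda\log64.
\]
So $(\delta_K/2)^{1/\lambda}\ge1/64$, and \eqref{eq.iid} gives (ii).
\end{proof}

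\begin{remark}
Part (i) matches Lemma~\ref{lem.upper}(ii) up to a factor $O(\sqrt\lambda)$ per iteration. If the batch sizes are bounded, both lower bounds have the form $\rho^K$, with $\rho>0$ independent of $K$ and $p$. Hence, within the per-iteration budgets stated after Assumption~\ref{ass.dim}, no method has an error bound that is R-superlinear uniformly in $p$. In this sense the requirement of unbounded batches in \cite[Theorem 5.6]{BBS} cannot be removed for matrix-free methods.
\end{remark}

\section{Methods with Limited Memory}\label{sec.memory}

When each iteration uses one sampled Hessian, the bounds become statements about memory alone. An \emph{$M_0$-bit method} keeps a string of $M_0$ bits between iterations. In iteration $k$, it forms the new string as an arbitrary function of the old string, the exact gradient $\nabla f(x_{k-1})$ and the entire sampled Hessian. The new string determines $x_k$. These functions may also depend on $k$, $J$, $a$ and a random seed. Work and storage within an iteration are unrestricted.

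\begin{corollary}\label{cor.memory}
Suppose that $K^7\max\{M_0,K\}\le10^{-13}p^2$. For every $M_0$-bit method and each of the following sampling rules, there is a problem whose sampled Hessians have eigenvalues in $[1,2]$ and on which the stated bound holds with probability at least $0.8$.
\begin{itemize}
\item[(i)] For $N\ge2$ components visited in an order fixed in advance, $\mathcal E_K\ge192^{-K}$.
\item[(ii)] For $N\ge2$ components visited in an order chosen by the method, $\mathcal E_K\ge\frac14(4N)^{-2K}$.
\item[(iii)] For independent samples, $\mathcal E_K\ge2^{-14K}$.
\end{itemize}
\end{corollary}

\begin{proof}
Each bit of the new string is a bit query. So Assumption~\ref{ass.method} holds with $Q=0$ and $M=KM_0$. For $L=2K$, the right-hand side of \eqref{eq.dim} is at most
\[
2.4\cdot10^6\,K^{7/2}\max\{M_0,K\}^{1/2}\le p.
\]
Part (i) follows from Theorem~\ref{thm.fixed}(i) with $\kappa=2$ and $\epsilon_k\ge1/2$. Part (ii) is Theorem~\ref{thm.adaptive} with $b=1$. Part (iii) is Theorem~\ref{thm.iid}(ii) with $\sigma=b_k=\lambda=1$.
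\end{proof}

\begin{remark}
Parts (i) and (ii) also cover data split once into $N$ equal mini-batches of any size, since all Hessians in a mini-batch may be taken equal. The obstruction is not the precision of the iterate. Storing an iterate to accuracy $K^{-K}$ takes $O(pK\log K)$ bits, which is far below the permitted $M_0$ when $K$ is a small power of $p$.
\end{remark}

\section{Final Remarks}\label{sec.final}

For the methods in Assumption~\ref{ass.method}, and over the horizons allowed by \eqref{eq.dim}, the worst-case progress of an iteration is essentially determined by the size of its own batch. Old batches become useful once the method can accumulate the reduced Hessian, as in Lemma~\ref{lem.upper}(iii). A record that is smaller by a power of the dimension does not replace batch growth.

Several questions remain. We have not optimized the constants or the exponents in \eqref{eq.dim}, and we do not know whether the factor $\sqrt\lambda$ in Theorem~\ref{thm.iid}(i) can be removed. For independent, uniformly bounded samples, there is a gap between our lower bound of order $1/(b\log b)$ and the upper bound of order $1/\sqrt b$. Finally, a bit query depends on a single sample. Extending Corollary~\ref{cor.memory} to arbitrary joint functions of several independent samples would need a different argument, because Step 1 in the proof of Lemma~\ref{lem.game} would fail.

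\end{document}
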